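\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bth}{\boldsymbol\theta}

\title{Global gradient ascent and nearly proper agnostic learning\\ for well-conditioned Gaussian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
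We study the cost of fitting an actual Gaussian mixture to samples from an arbitrary distribution on \(\R^d\). Let \(\opt\) be the total variation distance to the nearest mixture of \(k\) Gaussians with covariances between \(I\) and \(\kappa I\). No condition is placed on the means, the weights or the separation. We give an algorithm that returns a mixture of \(O(k/\eps^2)\) such Gaussians with error at most \(3\,\opt+\eps\). For fixed \(\kappa\) and \(\eps\) it uses \((2dk)^{O(\log 2k)}\) samples and real-number operations, and a further factor \(2^{\widetilde O(k)}\) in time brings the number of components down to \(k\). The earlier quasi-polynomial learner for this class is improper and assumes a correct model. Earlier learners that return a mixture take time exponential in \(d\) or doubly exponential in \(k\). Our exponent is polynomial in \(\kappa\) and \(1/\eps\), and under the randomized exponential time hypothesis a power of \(1/\eps\) in the exponent is unavoidable. The main tool is a stochastic gradient ascent on the mean and covariance of a Gaussian. For objectives that are concave in the density with derivative in \([0,1]\), it comes within \(\delta\) of the best value in a ball of radius \(R\ge1\) with probability \(e^{-O(R^4/\delta^2)}\), in every dimension.
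\end{abstract}

\section{Introduction}

How hard is it to learn a Gaussian mixture when the answer must itself be a Gaussian mixture? We receive independent samples from a distribution \(P\) on \(\R^d\). We want a short list of weights, means and covariances whose mixture competes, in total variation, with the best mixture of \(k\) components. A neighboring task has recently become tractable. If \(P\) is exactly a mixture, it can be learned in polynomial time when all covariances equal the identity \cite{DD26}, and in quasi-polynomial time when they are well conditioned \cite{CK26}. These learners return Gaussians reweighted by polynomials, and no list of components.

An accurate density does not reveal such a list. For every unit vector \(v\), the law \(N(0,2I)\) is the average of \(N(gv,2I-vv^\top)\) over a standard normal \(g\), and quadrature makes the average finite at an exponentially small error. Very different lists can therefore have almost the same density. Two questions follow. Can some good list be found without identifying the true one? And can it be found when \(P\) is not a mixture at all?

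\subsection{Main results}

\textbf{Learning.} Let \(\opt\) be the distance from \(P\) to the mixtures of \(k\) Gaussians whose covariances satisfy \(I\preceq\Sigma_i\preceq\kappa I\). The covariances may all differ. Put \(L=\log(2k/\eps)\).

\emph{Theorem A} (Theorem~\ref{thm:main}). For every \(P\), a learner returns with probability \(9/10\) a mixture \(H\) of \(O(k/\eps^2)\) Gaussians, with covariances in the same range, such that \(\TV(P,H)\le3\,\opt+\eps\). Its cost on a real-number machine is
\[
(2d)^{O(\kappa^3L/\eps^3)}\exp\big(O(\kappa^4L^2/\eps^2)\big).
\]
If the second factor is replaced by \(\exp(O(k\kappa^4L^2/\eps^3))\), the output has at most \(k\) components.

For fixed \(\kappa\) and \(\eps\), the first bound is \((2dk)^{O(\log 2k)}\) and the output has \(O(k)\) components. To our knowledge, no earlier algorithm returns a Gaussian mixture for this class in time subexponential in both \(d\) and \(k\), even when \(\opt=0\).

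\medskip\noindent
\textbf{Optimization.} Measure parameters by the Euclidean norm of the mean and the Frobenius norm of the covariance.

\emph{Theorem B} (Theorems~\ref{thm:ascent} and~\ref{thm:projection}). Let \(q\) be any probability density that can be evaluated. Let \(F\) be an unknown \(k\)-mixture of the above class whose components lie within distance \(R\ge1\) of \(M\) given anchors. With \(\poly(d,k,M)\,e^{O(R^4/\eps^2)}\) operations and evaluations of \(q\), one finds with probability \(0.99\) a mixture \(H\) of \(O(k/\eps^2)\) Gaussians such that \(\TV(q,H)\le\TV(q,F)+\eps\).

The approximation factor here is one and the dependence on \(d\) is polynomial, although the problem is not convex in the parameters. Given anchors, Theorem B converts any density evaluator into a mixture.

\medskip\noindent
\textbf{Limits.} \emph{Theorem C} (Theorem~\ref{thm:barrier}). Under the randomized exponential time hypothesis, there is \(c>0\) such that no Turing machine attains error \(O(\opt)+\eps\) for all \(P\) in time \(\exp((dk/\eps)^c)\), if it must return a Gaussian mixture with covariances at least \(I\). This holds for \(\kappa=1\) and any number of output components.

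Thus the power of \(1/\eps\) in the exponent cannot be replaced by a logarithm. Two other features of Theorem A are forced for statistical-query learners, even improper ones with \(\opt=0\). Without a condition on the covariances the cost is \(d^{\Omega(k)}\) \cite{DKS17}. For bounded \(\kappa\) it is still \(d^{\Omega(\log k/\log\log k)}\), by the construction of \cite{DKPZ23} with the parameters in \cite[Section~1.2]{CK26}. We do not know whether the extra components are necessary for quasi-polynomial time.

\subsection{Comparison with the improper bounds}

The learners of \cite{DD26,CK26} first find anchors near the components and then fit a polynomial correction around each anchor. We use the same division, with anchors at distance \(R\) of order \(\sqrt{\log k}\). To return a mixture, however, one must search a ball of this radius in about \(d^2\) dimensions. A net is too large, and it remains exponential in \(k\) after a reduction to \(\poly(k)\) dimensions. For identity covariances, \cite{DK20} builds a small net from polynomials that nearly vanish on the means. That method uses the moments of the mixing law. The example above shows that an accurate density no longer controls these moments when the covariances vary.

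We replace the net by a change of measure. A draw from \(N(\mu,\Sigma)\) is a \emph{core} \(U\sim N(\mu,\Sigma-I/2)\) plus independent spherical noise. After the spherical noise is integrated out, one core gives an unbiased estimate of the gradient of any bounded test, and the estimate has norm less than one in every dimension (Lemma~\ref{lem:core}). Suppose the cores were drawn along the segment from the current iterate to the optimum. Gradient ascent would then behave as on a concave function and finish in \(O(R^2/\delta^2)\) steps. The algorithm draws them at the current iterate instead. The two laws differ by \(O(R^2)\) in relative entropy per step, so a run succeeds with probability \(e^{-O(R^4/\delta^2)}\). The steps of the proof are
\[
\begin{array}{c}
\fbox{Theorem~\ref{thm:cover}: anchors}\ \to\ \fbox{Theorem~\ref{thm:density}: a robust density}\\[1.2ex]
\to\ \fbox{Theorems~\ref{thm:ascent} and~\ref{thm:projection}: ascent and sparse projection}\ \to\ \fbox{Theorem~\ref{thm:main}: the learner.}
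\end{array}
\]

\subsection{Relation to earlier work}

Agnostic proper learning of Gaussian mixtures is possible with \(\widetilde O(kd^2/\eps^2)\) samples, by a search exponential in \(kd^2\) \cite{ABH20}. For arbitrary covariances, Bakshi and coauthors \cite{BDJ22} give a robust proper learner that is polynomial for fixed \(k\). Its cost is doubly exponential in \(k\), and its error is a small power of the contamination rate. He and Cheng \cite{HC26} obtain the sharp rate for a fixed number of identity-covariance components. Learners that use more than \(k\) components are known for identity covariances \cite{DK20}, on the line \cite{LLM21}, and for diagonal covariances at a cost exponential in \(d\) \cite{BSZ15}.

For well-conditioned covariances, Chen, Kontonis and Shah \cite{CKS24} learn a sampler in time \(d^{\poly(k/\eps)}\). Chen and Kalavasis \cite{CK26} learn a density in time \(d^{O(\kappa\log(1/\eps)+\kappa^3\log^2(1/w))}\), where \(w\) is the least weight. Both assume that \(P\) is a mixture. The second bound is better than ours in \(\eps\), and Theorem C shows that a learner with our guarantee cannot match it in that respect. The polynomial learner of Do and Dao \cite{DD26} was our starting point. They ask for a proper learner at polynomial cost when \(\kappa=1\) and \(\opt=0\), and we do not settle that question.

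Several ingredients are adapted from earlier work. Separating spherical noise from a Gaussian, assigning samples to cells and bounding the leakage between cells are in the spirit of \cite{DD26}. Lemma~\ref{lem:fit} is a form of the positive semidefinite likelihood fit of \cite{CK26}, whose models come from \cite{RC21}. We add smoothing before and after the fit, which makes it agnostic in total variation. The cover uses sum-of-squares list decoding \cite{KSS18,KKK19,RY20,IK22}. Adding components one at a time is the Frank--Wolfe method \cite{FW56}, and related greedy methods were used for mixtures in \cite{LB99,BSZ15}. The factors three and two for proper and improper selection are those of \cite{Yat85,BKM19}. The closest antecedents of Theorem~\ref{thm:ascent} that we know are approximation schemes that guess a small sample \cite{LMM03,Bar15} and Eldan's theory of gradients of low complexity \cite{Eld18}.

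\section{Statistical model and preliminaries}

\subsection{Learning protocol}

Fix a known \(\kappa\ge1\) and let
\[
\Theta=\{(\mu,\Sigma):\mu\in\R^d,\ I\preceq\Sigma\preceq\kappa I\},\qquad |\theta|^2=|\mu|^2+\|\Sigma\|_F^2 .
\]
Known bounds \(\Sigma_0\preceq\Sigma\preceq\kappa\Sigma_0\) reduce to this case by a linear map. Write \(G_\theta=N(\mu,\Sigma)\). A \emph{\(k\)-mixture} is a convex combination of at most \(k\) laws \(G_\theta\) with \(\theta\in\Theta\). The learner receives samples from a Borel probability measure \(P\), and \(\opt\) is the infimum of \(\TV(P,F)\) over \(k\)-mixtures \(F\).

Upper bounds count operations on a real-number machine with square roots, exponentials, logarithms, and Gaussian and uniform draws. The spectral decomposition of a symmetric matrix is charged a cost polynomial in its size. The Euclidean projection \(\Pi\) onto \(\Theta\) clips eigenvalues and therefore has polynomial cost. We do not analyze bit complexity.

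\subsection{Notation}

We use one symbol for a measure and its density, and put \(\gamma=N(0,I)\). The \emph{overlap} \(\ov(P,Q)\) is the mass of \(\min(P,Q)\). It equals \(1-\TV(P,Q)\) for probability measures. \emph{Anchors} are points \(a_1,\dots,a_M\in\Theta\). They \emph{cover} a mixture \emph{at radius \(R\)} if the parameter of each component is within distance \(R\) of an anchor. Letters other than \(d,k,\kappa,\eps,P,\Theta,M,R\) are local to a section.

Let \(S,S'\succeq I/2\), \(\Delta=S-S'\) and \(u=\mu-\mu'\). The two relative entropies between \(N(\mu,S)\) and \(N(\mu',S')\) sum to \(\frac12\tr(S^{-1}\Delta S'^{-1}\Delta)+\frac12u^\top(S^{-1}+S'^{-1})u\). Hence
\begin{equation}\label{eq:kl}
\KL\big(N(\mu,S)\,\|\,N(\mu',S')\big)\le2|u|^2+2\|\Delta\|_F^2 .
\end{equation}

\subsection{Cores and bounded gradients}

The \emph{core} of \(G_\theta\) is \(G^\circ_\theta=N(\mu,\Sigma-I/2)\). For a measurable \(f:\R^d\to[0,1]\), a point \(u\in\R^d\) and independent \(Z_1,\dots,Z_{2d^2}\sim\gamma\), define a random vector in parameter space by
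\[
V_f(u)=\frac1{2d^2}\sum_{l=1}^{2d^2}\Big(f(u+Z_l/\sqrt2)-\tfrac12\Big)\big(\sqrt2Z_l,\ Z_lZ_l^\top-I\big).
\]

\begin{lemma}[one core suffices]\label{lem:core}
For every \(u\) we have \(\E|V_f(u)|^2\le1\). If \(\theta,\theta'\in\Theta\) and \(U\) has law \(\int_0^1G^\circ_{\theta+s(\theta'-\theta)}\,ds\), independently of the \(Z_l\), then
\[
\E\langle V_f(U),\theta'-\theta\rangle=\int f\,(G_{\theta'}-G_\theta).
\]
\end{lemma}

\begin{proof}
For a unit vector \((b,B)\) with \(B\) symmetric, the centered variable \(\sqrt2\,b^\top Z+Z^\top BZ-\tr B\) has variance two. Since \(|f-\frac12|\le\frac12\), Cauchy--Schwarz gives \(|\E V_f(u)|^2\le\frac12\). One summand has mean squared norm at most \((d^2+3d)/4\le d^2\). The variance of the average is thus at most \(\frac12\), which proves the first claim.

Let \(\bar f=f*N(0,I/2)\). Differentiating the convolution gives \(\E V_f(u)=(\nabla\bar f(u),\frac12\nabla^2\bar f(u))\). Also \(\int fG_\theta=\int\bar fG^\circ_\theta\). The derivative of a Gaussian density in its covariance is half its spatial Hessian. Integration by parts therefore shows that the gradient of \(\theta\mapsto\int fG_\theta\) is \(\int\E V_f(u)\,G_\theta^\circ(u)\,du\). Integrate along the segment from \(\theta\) to \(\theta'\).
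\end{proof}

\section{The accuracy barrier}

In this section algorithms are randomized Turing machines that may read their samples to any precision, and \(\kappa=1\). A larger \(\kappa\) only decreases \(\opt\), so the result holds for every \(\kappa\). The randomized exponential time hypothesis excludes randomized algorithms of time \(2^{o(n)}\) for 3-SAT on \(n\) variables. By sparsification \cite{IPZ01} and the standard reductions, it excludes them for maximum cut on \(n\) vertices.

\begin{theorem}[accuracy barrier]\label{thm:barrier}
Assume the randomized exponential time hypothesis. There is an absolute \(c>0\) such that the following fails for every constant \(C\): an algorithm of time \(\exp((dk/\eps)^c)\) returns for every \(P\), with probability \(2/3\), a finite Gaussian mixture \(H\) with covariances at least \(I\) and \(\TV(P,H)\le C\,\opt+\eps\).
\end{theorem}

\begin{proof}
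We turn such a learner into a membership oracle. Let \(K\subset\R^N\), \(N\le n^4\), be the convex hull of the vectors \((x^S)_{1\le|S|\le4}\), where \(x\in\{\pm1\}^n\) and \(x^S=\prod_{j\in S}x_j\). It lies in the ball of radius \(\sqrt N\) about zero. It contains the ball of radius \(1/\sqrt N\), since for \(y\) in that ball \(2^{-n}(1+\sum_Sy_Sx^S)\) is a probability vector with moments \(y\). The maximum cut is found by maximizing a linear function over \(K\) to inverse polynomial accuracy. For a body between known concentric balls with a polynomial ratio of radii, Lee, Sidford and Vempala \cite{LSV18} reduce that task to polynomially many weak membership queries of inverse polynomial tolerance \(\zeta\). It suffices to accept points of \(K\) with high probability and to reject points farther than \(\zeta\) from \(K\).

Given \(y\), reject if \(\|y\|_\infty>1\). Otherwise take \(0<\delta<1/\sqrt n\) and put \(d=n\), \(k=N+1\), \(\eps=(\delta\sqrt n)^5\) and
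\[
r(z)=\sum_{|\alpha|\le4}\delta^{|\alpha|}y_{S(\alpha)}\frac{\operatorname{He}_\alpha(z)}{\alpha!}.
\]
Here \(\operatorname{He}_\alpha\) is the product Hermite polynomial, \(S(\alpha)\) is the set of positions at which \(\alpha\) is odd, and \(y_\varnothing=1\). Orthogonality gives \(\|r-1\|_{L^2(\gamma)}^2\le2n\delta^2\). Let \(P\) be proportional to \(\min(2,r_+)\gamma\), which can be sampled by rejection. The clipping changes \(r\) by at most \(|r-1|^5\), so hypercontractivity gives \(\|P-r\gamma\|_1=O(\eps)\).

Run the learner on \(P\). Its output is the law of \(U+Z\), where \(Z\sim\gamma\) is independent of a vector \(U\) that we can sample. Put \(V_j=\sin U_j/\sin\delta\). Average the vector \((\operatorname{sgn}(V)^S)_S\) over polynomially many draws, with \(\operatorname{sgn}0=1\), and accept if the average is within \(\zeta\) of \(y\). The average lies in \(K\), so distant points are always rejected.

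Now let \(y\in K\). By Carath\'eodory's theorem it is the moment vector of a random \(x\in\{\pm1\}^n\) with at most \(k\) values. Put \(F=\E\,N(\delta x,I)\). The Hermite expansion of \(F/\gamma\) is \(r\) plus a remainder of squared norm at most \(\sum_{t\ge5}(n\delta^2)^t/t!\le\eps^2\). Hence \(\TV(P,F)=O(\eps)\), and a successful run has \(\TV(H,F)=O_C(\eps)\).

A monomial of degree at most four in the \(\sin u_j\) is a bounded combination of characters \(e^{\mathrm i\langle s,u\rangle}\) with \(|s|\le4\). Convolution with \(\gamma\) multiplies their expectations by at least \(e^{-8}\). Since \(\sin(\delta x_j)/\sin\delta=x_j\), we obtain
\[
|\E V^\alpha-\E x^\alpha|=O_C(\eps/\delta^4)=O_C(n^{5/2}\delta),\qquad|\alpha|\le4 .
\]
In particular \(\E|V_j-\operatorname{sgn}V_j|^4\le\E(V_j^2-1)^2=O_C(n^{5/2}\delta)\). H\"older's inequality gives
\[
|\E\operatorname{sgn}(V)^S-y_S|=O_C\big((n^{5/2}\delta)^{1/4}\big).
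\]
A suitable \(\delta=n^{-O(1)}\) therefore leads to acceptance with probability at least \(1/2\), and repetition reduces the error. For large \(n\) we have \(dk/\eps\le n^b\) with an absolute \(b\). With \(c=1/(2b)\), the maximum cut would be found in time \(\poly(n)e^{O(\sqrt n)}\).
\end{proof}

\section{Global ascent from an anchor}

We optimize several components at once, because the learner with \(k\) components needs this. The quasi-polynomial learner uses only the case of one component. Fix positive weights \(\omega_1,\dots,\omega_n\) with sum one and minimum \(\omega_*\). For \(\bth\in\Theta^n\) write \(G_{\bth}=\sum_i\omega_iG_{\theta_i}\).

\begin{definition}[bounded tests]
An objective \(\Gamma:\Theta^n\to\R\) has \emph{bounded tests} if there are functions \(f_{\bth}:\R^d\to[0,1]\), jointly measurable, such that
\[
\Gamma(\bth')-\Gamma(\bth)\le\int f_{\bth}\,(G_{\bth'}-G_{\bth})\qquad\text{for all }\bth,\bth'\in\Theta^n .
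\]
\end{definition}

Every concave functional of the density with derivative in \([0,1]\) has bounded tests. No concavity in the parameters is implied.

\medskip\noindent
\textbf{Algorithm \textsc{Ascent}.} The input is a start \(\bth^0\), a radius \(R\ge1\) and an accuracy \(0<\delta\le1\). Put \(T=\lceil2R^2/\delta^2\rceil\). For \(j=0,\dots,T-1\), and independently for each \(i\), draw one core \(U_i\sim G^\circ_{\theta_i^j}\) and set
\[
\theta_i^{j+1}=\Pi\big(\theta_i^j+\delta\,V_f(U_i)\big),\qquad f=f_{\bth^j}.
\]
Return all the iterates.

\begin{theorem}[global ascent]\label{thm:ascent}
Let \(\Gamma\) have bounded tests, and let \(\bth^*\in\Theta^n\) satisfy \(|\theta_i^*-\theta_i^0|\le R\) for all \(i\). With probability at least
\[
\frac14\exp\Big(-\frac{4R^4}{\omega_*\delta^2}\Big),
\]
some iterate of \textsc{Ascent} has \(\Gamma(\bth^j)\ge\Gamma(\bth^*)-\delta\).
\end{theorem}

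\begin{proof}
We define an ideal run that knows \(\bth^*\), show that it succeeds, and compare its law with that of the actual run. Let \(\tau\) be the first successful index, with \(\tau=\infty\) if there is none. Put \(D_j=\sum_i\omega_i|\theta_i^j-\theta_i^*|^2\). Let \(\mathbb P\) be the law of all the draws of the algorithm. Let \(\mathbb Q\) be the same law with one change: at a step \(j<\tau\), the core \(U_i\) is drawn from
\[
\int_0^1G^\circ_{\theta_i^j+s(\theta_i^*-\theta_i^j)}\,ds .
\]

\emph{The ideal run.} Condition on the past at a step \(j<\tau\). Lemma~\ref{lem:core} gives
\[
\sum_i\omega_i\,\E_{\mathbb Q}\langle V_f(U_i),\theta_i^*-\theta_i^j\rangle=\int f\,(G_{\bth^*}-G_{\bth^j})\ge\Gamma(\bth^*)-\Gamma(\bth^j)>\delta .
\]
Projection does not increase the distance to \(\theta_i^*\), and \(\E|V_f(u)|^2\le1\) for every \(u\). The conditional mean of \(D_{j+1}\) is therefore at most \(D_j-2\delta^2+\delta^2\). Thus \(D_{j\wedge\tau}+\delta^2(j\wedge\tau)\) is a supermartingale under \(\mathbb Q\), and it starts at no more than \(R^2\). Consequently
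\[
\E_{\mathbb Q}D_{j\wedge\tau}\le R^2,\qquad \mathbb Q(\tau>T)\le\frac{R^2}{\delta^2T}\le\frac12 .
\]

\emph{Change of measure.} By \eqref{eq:kl} and convexity, the conditional relative entropy of a step \(j<\tau\) is at most
\[
\sum_i\int_0^12s^2|\theta_i^*-\theta_i^j|^2\,ds\le\frac{2D_j}{3\omega_*}.
\]
Later steps and the vectors \(Z_l\) contribute nothing. Since \(T\le3R^2/\delta^2\), the chain rule gives \(\KL(\mathbb Q\|\mathbb P)\le2R^4/(\omega_*\delta^2)\). For every event \(A\), data processing gives
\[
\mathbb Q(A)\log(1/\mathbb P(A))\le\KL(\mathbb Q\|\mathbb P)+\log2 .
\]
Take \(A=\{\tau\le T\}\).
\end{proof}

The two sources of noise must be treated differently. Averaging many cores would multiply the relative entropy, and using one spherical vector would give \(V_f\) a norm of order \(d\). With one core and many spherical vectors, neither cost depends on the dimension. The upper bound \(\kappa\) plays no part in this section or the next.

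\section{Sparse projection onto Gaussian mixtures}

\begin{theorem}[projection from anchors]\label{thm:projection}
Let \(q\) be a probability density on \(\R^d\) that can be evaluated. Let \(R\ge1\) and \(0<\eps<1\), and let \(F\) be an unknown \(k\)-mixture covered at radius \(R\) by \(M\) given anchors. With probability \(0.99\) one can find a mixture \(H\) with parameters in \(\Theta\) and
\[
\TV(q,H)\le\TV(q,F)+\eps
\]
in either of the following ways. The costs count operations and evaluations of \(q\).
\begin{enumerate}
\item[(a)] \(H\) has at most \(\lceil25k/\eps^2\rceil\) components, at cost \(\poly(d,k,M)\exp(O(R^4/\eps^2))\).
\item[(b)] \(H\) has at most \(k\) components, at cost \(\poly(d)(2Mk/\eps)^{O(k)}\exp(O(kR^4/\eps^3))\).
\end{enumerate}
\end{theorem}

\begin{proof}
We maximize a smoothed overlap with \(q\). Put \(\delta=\eps/5\) and define \(\psi\) on \([0,\infty)\) by
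\[
\psi(0)=0,\qquad\psi'(x)=\min\{1,(1+\delta-x)_+/(2\delta)\}.
\]
This function is concave and nondecreasing, and its derivative is \(1/(2\delta)\)-Lipschitz. It lies between \(\min(x,1)-\delta/4\) and \(\min(x,1)\). For an integrable \(h\ge0\) let \(\mathcal U(h)=\int q\,\psi(h/q)\). Where \(q=0\), set both the integrand and \(\psi'(h/q)\) to zero. Then \(\mathcal U\) is concave and nondecreasing, and
\begin{equation}\label{eq:U}
\ov(q,h)-\delta/4\le\mathcal U(h)\le\ov(q,h),\qquad
\mathcal U(h')-\mathcal U(h)\le\int\psi'(h/q)\,(h'-h).
\end{equation}

(a) \emph{A good component exists.} Write \(F=\sum_iw_iG_i\). Put \(G_i'=G_i\min(1,q/F)\) and \(F'=\sum_iw_iG_i'=\min(F,q)\). Since \(w_iG_i'\le q\),
\[
\sum_iw_i\int_{q>0}\frac{G_i'^2}{q}\le\sum_i\int G_i'\le k .
\]
Fix \(h\ge0\) and \(0<\eta\le1\). At each point use the inequality \(\E\psi(Y)\ge\psi(\E Y)-\operatorname{Var}(Y)/(4\delta)\), where \(Y=((1-\eta)h+\eta G_i')/q\) with probability \(w_i\). Multiply by \(q\) and integrate. Monotonicity and concavity give
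\begin{equation}\label{eq:greedy}
\max_i\,\mathcal U\big((1-\eta)h+\eta G_i\big)\ge(1-\eta)\,\mathcal U(h)+\eta\,\mathcal U(F')-\frac{\eta^2k}{4\delta}.
\end{equation}

\emph{Finding a substitute.} Put \(g=(1-\eta)h\) and \(\Gamma(\theta)=[\mathcal U(g+\eta G_\theta)-\mathcal U(g)]/\eta\). By \eqref{eq:U}, this objective has the bounded tests \(\psi'((g+\eta G_\theta)/q)\), however small \(\eta\) is. Moreover
\[
\Gamma(\theta)=\E\,\psi'\Big(\frac{g(X)+s\eta G_\theta(X)}{q(X)}\Big),\qquad X\sim G_\theta,\quad s\text{ uniform on }[0,1],
\]
so averaging estimates it to accuracy \(\delta\). Put \(m=\lceil k/\delta^2\rceil\). From each anchor make \(O(e^{4R^4/\delta^2}\log(2m))\) runs of \textsc{Ascent} with \(n=1\). Estimate \(\Gamma\) at all iterates and keep the best. Apply Theorem~\ref{thm:ascent} to the maximizer in \eqref{eq:greedy}, and Hoeffding's inequality to the estimates. Except with probability \(1/(100m)\), the value of \(\Gamma\) at the kept parameter is at most \(3\delta\) below its value at that maximizer.

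\emph{Iteration.} Start with \(h_0=0\). For \(0\le j<m\) put \(\eta_j=2/(j+2)\) and \(h_{j+1}=(1-\eta_j)h_j+\eta_jG_\theta\), where \(\theta\) is found as above. The deficits \(e_j=\mathcal U(F')-3\delta-\mathcal U(h_j)\) satisfy
\[
e_{j+1}\le(1-\eta_j)e_j+\frac{\eta_j^2k}{4\delta}.
\]
Induction gives \(e_j\le k/(\delta(j+2))\) for \(j\ge1\), so \(e_m\le\delta\). Since \(\eta_0=1\), the output \(H=h_m\) is a probability mixture. By \eqref{eq:U} it has \(\ov(q,H)\ge\ov(q,F)-5\delta\).

(b) Round the weights of \(F\) to multiples of \(1/\lceil k/\delta\rceil\) with sum one, and discard zero weights. This changes \(F\) by at most \(\delta\) in total variation. Enumerate all such weight vectors and all assignments of anchors to their entries. For each choice, \(\Gamma(\bth)=\mathcal U(G_{\bth})\) has bounded tests and \(\omega_*\ge\delta/(2k)\). Make \(O(e^{8kR^4/\delta^3})\) runs of \textsc{Ascent} for each choice. Estimate \(\Gamma\) at every iterate to accuracy \(\delta\), as above with \(g=0\) and \(\eta=1\), and keep the best. Rounding, smoothing, ascent and estimation lose at most \(\delta+\delta/4+\delta+2\delta<\eps\).
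\end{proof}

\section{A robust density from anchors}

Theorem~\ref{thm:projection} needs a density, whereas the learner has samples. We construct a density that is almost as close as \(P\) to every covered mixture.

\begin{theorem}[robust density]\label{thm:density}
Let \(M\) anchors, \(R\ge1\) and \(0<\eps<1\) be given, and put \(J=4\kappa(R^2+\log M)\). From \((2d)^{O(J/\eps^3)}\) samples of any \(P\), and as many operations, one can compute a probability density \(q\) with the following property. With probability \(0.99\),
\[
\TV(q,F)\le\TV(P,F)+\eps
\]
for every finite mixture \(F\) with parameters in \(\Theta\) that the anchors cover at radius \(R\). An evaluation of \(q\) costs \((2d)^{O(J/\eps^3)}\) operations.
\end{theorem}

\subsection{Cells and leakage}

Write \(a_c=(\mu_c,\Sigma_c)\), \(Q_c=G_{a_c}\) and \(Q=\sum_cQ_c\). Assign a point \(x\) to cell \(c\) with probability \(p_c(x)=Q_c(x)/Q(x)\), and record \((c,z)\) with \(z=\Sigma_c^{-1/2}(x-\mu_c)\). We call this the \emph{lift} of \(x\). It takes values in \(\Omega=\{1,\dots,M\}\times\R^d\), and \(x\) can be recovered from it. Let \(\lambda\) be the product of counting measure and \(\gamma\). The lift of \(F\) has \(\lambda\)-density \(r(c,z)=F(x)/Q(x)\). Gradients on \(\Omega\) are taken in \(z\).

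\begin{lemma}[leakage]\label{lem:leak}
If the Gaussians \(G,G'\) have covariances at least \(I\), then
\[
\int\sqrt{GG'}\,\exp\big(|\nabla\log(G/G')|^2/16\big)\le1 .
\]
\end{lemma}

\begin{proof}
Put \(\ell=\frac12\log(G/G')\) and \(\beta=\int\sqrt{GG'}\). The Gaussian \(\sqrt{GG'}/\beta\) has covariance at least \(I\). In coordinates \(z\) that make it standard, we therefore have \(|\nabla_x\ell|\le|\nabla_z\ell|\). After a rotation, \(\ell\) is a constant plus \(\sum_j(b_jz_j-e_jz_j^2/2)\) with \(|e_j|<1\). Since \(G\) and \(G'\) both have mass one,
\[
\beta^{-2}=\E e^{\ell}\,\E e^{-\ell}=\prod_j(1-e_j^2)^{-1/2}\exp\frac{b_j^2}{1-e_j^2}.
\]
A second Gaussian integral gives
\[
\E e^{|\nabla_z\ell|^2/4}=\prod_j(1-e_j^2/2)^{-1/2}\exp\frac{b_j^2}{4-2e_j^2}.
\]
Because \((1-e_j^2/2)^2\ge1-e_j^2\), each factor here is at most the square root of the corresponding factor above. The expectation is thus at most \(1/\beta\).
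\end{proof}

\begin{lemma}[energy of the lift]\label{lem:energy}
If the anchors cover \(F\) at radius \(R\), then \(\int|\nabla\sqrt r|^2\,d\lambda\le J\).
\end{lemma}

\begin{proof}
The score of a mixture is the posterior average of the scores of its components. With \(F=\sum_iw_iG_i\) and \(\xi_{ic}=|\nabla\log(G_i/Q_c)|^2\), Jensen's inequality gives
\[
\int|\nabla\sqrt r|^2d\lambda\le\frac\kappa4\int F\,|\nabla\log(F/Q)|^2\le\frac\kappa4\sum_iw_i\sum_c\int G_i\,p_c\,\xi_{ic}.
\]
Fix \(i\), and let \(b\) index an anchor within \(R\) of this component. Compare the probability density \(\pi(c,x)=G_ip_c\) with \(\sigma(c,x)=\sqrt{G_iQ_c}/M\). By Lemma~\ref{lem:leak} and Jensen's inequality, \(\E_\pi\log(\sigma e^{\xi_{ic}/16}/\pi)\le0\). Also \(\pi/\sigma=M\sqrt{p_cG_i/Q}\le M\sqrt{G_i/Q_b}\). Together with \eqref{eq:kl} this gives
\[
\E_\pi\xi_{ic}\le16\log M+8\KL(G_i\|Q_b)\le16(\log M+R^2).\qedhere
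\]
\end{proof}

\subsection{Smoothing and fitting}

For \(0<s<1\) put \(\rho=\sqrt{1-s^2}\) and \(Tf(c,z)=\E f(c,\rho z+sZ)\), with \(Z\sim\gamma\). This Markov operator is symmetric with respect to \(\lambda\), and it multiplies Hermite level \(n\) by \(\rho^n\). We also apply it to measures.

\begin{lemma}[smoothing]\label{lem:smooth}
Let \(r\) be smooth and positive, with \(\sqrt r\) and its gradient in \(L^2(\lambda)\). For every measurable \(\chi:\Omega\to[0,1]\),
\begin{equation}\label{eq:smooth}
\big|\nabla\sqrt{T(r\chi)}\big|^2\le\frac{Tr}{2s^2}+T|\nabla\sqrt r|^2 .
\end{equation}
If \(r\) is a probability density, then \(\TV(Tr,r)^2\le2s^2\int|\nabla\sqrt r|^2d\lambda\).
\end{lemma}

\begin{proof}
For a unit vector \(v\) and a function \(g\) of \(Z\), integration by parts gives
\[
\E g^2(\langle v,Z\rangle^2-1)=2\,\E[g\,\partial_vg\,\langle v,Z\rangle]\le\tfrac12\E g^2\langle v,Z\rangle^2+2\E|\nabla g|^2 .
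\]
Hence \(\E g^2\langle v,Z\rangle^2\le2\E g^2+4\E|\nabla g|^2\). In each cell the smooth function \(m=T(r\chi)\) is positive or identically zero, and
\[
\partial_vm=\frac\rho s\,\E\big[(r\chi)(c,\rho z+sZ)\langle v,Z\rangle\big].
\]
Apply Cauchy--Schwarz and then the preceding bound with \(g(Z)=\sqrt r(c,\rho z+sZ)\). This gives \((\partial_vm)^2\le ms^{-2}(2Tr+4s^2T|\nabla\sqrt r|^2)\), which is \eqref{eq:smooth}.

For the second claim let \(Z,Z'\) be standard Gaussian vectors with correlation \(\rho\). Then \(\TV(Tr,r)\le\frac12\sum_c\E|r(c,Z')-r(c,Z)|\). By Cauchy--Schwarz, the square of the right side is at most
\[
\sum_c\E\big(\sqrt r(c,Z')-\sqrt r(c,Z)\big)^2=2\sum_n(1-\rho^n)\|g_n\|^2,
\]
where \(g_n\) is level \(n\) of \(\sqrt r\). Now use \(1-\rho^n\le ns^2\) and \(\sum_nn\|g_n\|^2=\int|\nabla\sqrt r|^2d\lambda\).
\end{proof}

Let \(\mathcal P_A\subset L^2(\lambda)\) consist of the functions that are polynomials of degree at most \(A\) in each cell. Its dimension is \(D=M\binom{d+A}A\).

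\begin{lemma}[likelihood certificate]\label{lem:fit}
Let \(0<\delta<1\). From \(\poly(d,D,1/\delta)\) samples of a probability measure \(\nu\) on \(\Omega\), and as many operations, one can compute a positive probability density \(h\in\mathcal P_{2A}\) such that, with probability \(0.99\),
\begin{equation}\label{eq:certificate}
\int\frac{p^2}h\,d\nu\le(1+\delta)\|p\|^2\qquad\text{for all }p\in\mathcal P_A .
\end{equation}
\end{lemma}

\begin{proof}
Let \(\phi\) be the vector of orthonormal Hermite polynomials in \(\mathcal P_A\). Put \(b=|\phi|^2/D\) and \(\eta=\delta/6\). Start with \(h=b\). We maintain \(\eta b\le h\le Db\) and \(\int h\,d\lambda=1\).

The matrix \(\phi\phi^\top/h\) has Frobenius norm at most \(D/\eta\). A fresh batch of polynomial size therefore estimates its mean under \(\nu\) within \(\eta\) in operator norm. If the top eigenvalue of the estimate is at most \(1+5\eta\), stop, since \eqref{eq:certificate} holds. Otherwise let \(v\) be a top unit eigenvector and \(h'=\eta b+(1-\eta)(v^\top\phi)^2\). Then
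\[
\int(h'/h)\,d\nu\ge(1-\eta)(1+4\eta)\ge1+\eta,\qquad |h'/h-1|\le D/\eta .
\]
Replace \(h\) by \(h+\tau(h'-h)\) with \(\tau=\eta^3/(2D^2)\). As \(\log(1+x)\ge x-x^2\) for \(|x|\le\frac12\), the potential \(\int\log(h/b)\,d\nu\) increases by at least \(\tau\eta/2\). It starts at zero and never exceeds \(\log D\), so there are polynomially many steps. Impose this limit on the number of steps, and choose the batch size by Chebyshev's inequality and a union bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
Put \(\delta=\eps/4\), \(s^2=\delta^2/(2J)\) and \(A=\lceil6J/\delta^3\rceil\). Let \(\nu\) be \(T\) applied to the lift of \(P\), which we can sample. Compute \(h\) by Lemma~\ref{lem:fit}. Return the image of \(Th\) under the map that undoes the lift,
\[
q(x)=\sum_cQ_c(x)\,(Th)\big(c,\Sigma_c^{-1/2}(x-\mu_c)\big).
\]
In each cell \(Th\) is an explicit polynomial of degree at most \(2A\). This gives the stated costs.

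Assume \eqref{eq:certificate}, fix a covered \(F\), and put \(e=\TV(P,F)\). The lift of \(\min(P,F)\) has density \(r\chi\), where \(0\le\chi\le1\) and \(\int r\chi\,d\lambda=1-e\). Hence \(\nu\) dominates the measure with density \(m=T(r\chi)\).

Let \(S\subseteq\Omega\) be measurable, and put \(g=T\mathbf 1_S\) and \(\varphi=\sqrt{mg}\). Applying \eqref{eq:smooth} to the constant one gives \(|\nabla\sqrt g|^2\le1/(2s^2)\). Applying it to \(r\) and using Lemma~\ref{lem:energy} gives \(\int|\nabla\sqrt m|^2d\lambda\le J+1/(2s^2)\). Therefore
\[
\int|\nabla\varphi|^2d\lambda\le2J+2/s^2\le6J/\delta^2 .
\]
The orthogonal projection \(p\) of \(\varphi\) onto \(\mathcal P_A\) thus satisfies \(\|\varphi-p\|^2\le6J/(\delta^2A)\le\delta\). By Cauchy--Schwarz and \eqref{eq:certificate},
\[
\|p\|^4=\Big(\int\sqrt{mg}\,p\,d\lambda\Big)^2\le\int\frac{mp^2}h\,d\lambda\int gh\,d\lambda\le(1+\delta)\|p\|^2\int gh\,d\lambda .
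\]
It follows that \(\int mg\,d\lambda=\|p\|^2+\|\varphi-p\|^2\le\int gh\,d\lambda+2\delta\). By the symmetry of \(T\), this says
\[
\int_ST^2(r\chi)\,d\lambda\le\int_STh\,d\lambda+2\delta .
\]
The function \(T^2r-T^2(r\chi)\) is nonnegative with mass \(e\), and Lemma~\ref{lem:smooth} gives \(\TV(T^2r,r)\le2\delta\). Hence \(\int_Sr\,d\lambda\le\int_STh\,d\lambda+e+4\delta\) for every \(S\). Undoing the lift cannot increase total variation.
\end{proof}

\section{Covers under arbitrary contamination}

We now construct the anchors. The argument follows the sum-of-squares method for list decoding \cite{KSS18,KKK19,RY20}. We give it in full because we need a squared radius linear in \(\log(1/\alpha)\), for components that have only overlap \(\alpha\) with \(P\).

\begin{theorem}[cover]\label{thm:cover}
Let \(t\ge7\) be an integer and \(\alpha=2^{-t}\). From \((2d)^{O(t)}\) samples of any \(P\), in \((2d)^{O(t)}\poly(\log2\kappa)\) operations, one can compute a nonempty list of at most \(\alpha^{-4}\) anchors with the following property. For each fixed \(\theta_*\in\Theta\) with \(\ov(P,G_{\theta_*})\ge\alpha\), with probability at least \(1-\alpha\) some anchor \(a\) satisfies
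\[
|a-\theta_*|^2\le2^{16}\kappa^2t .
\]
\end{theorem}

\subsection{A quadratic test with certified moments}

The \emph{parameter variables} are a vector \(\mu\) and two \(d\times d\) matrices \(E,E'\). Put \(\Sigma=I+EE^\top\) and \(\theta=(\mu,\Sigma)\), and impose the relation \(\kappa I-\Sigma=E'E'^\top\). For polynomials or symmetric polynomial matrices, write \(f\sqsubseteq g\) if \(g-f\) equals, modulo this relation, a sum of terms \(BB^\top\) with \(B\) polynomial. Every such identity below has degree \(O(t)\).

We use three rules. If \(\pm f_i\sqsubseteq g_i\) for scalars, then \(\pm f_1f_2\sqsubseteq g_1g_2\). If \(\pm A\sqsubseteq aI\) for a constant \(a>0\), then \(\pm A^m\sqsubseteq a^mI\) for all \(m\). If \(CC^\top\sqsubseteq\kappa I\), then \(C^\top C\sqsubseteq\kappa I\). They follow from the identities
\begin{align*}
2(g_1g_2\pm f_1f_2)&=(g_1+f_1)(g_2\pm f_2)+(g_1-f_1)(g_2\mp f_2),\\
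2a(a^2I-A^2)&=(aI+A)(aI-A)(aI+A)+(aI-A)(aI+A)(aI-A),\\
a^mI\pm A^m&=a^{m-2}(a^2I-A^2)+A(a^{m-2}I\pm A^{m-2})A,\\
\kappa(\kappa I-C^\top C)&=(\kappa I-C^\top C)^2+C^\top(\kappa I-CC^\top)C .
\end{align*}

Fix \(\theta_*=(\mu_*,\Sigma_*)\in\Theta\). Put \(u=\mu-\mu_*\), \(\Delta=\Sigma-\Sigma_*\) and
\[
W=\|\Delta\|_F^2+\kappa|u|^2,\qquad \ell(x)=(x-\mu_*)^\top\Delta(x-\mu)+\kappa u^\top x .
\]
Gaussian integrals of polynomials are polynomials in \(\theta\). The centered tests \(Y=\ell-\int\ell\,G_\theta\) and \(Y_*=\ell-\int\ell\,G_{\theta_*}\) satisfy \(Y_*(x)-Y(x)=W\) for every \(x\).

\begin{lemma}[certified moments]\label{lem:moments}
With \(K=4\kappa^2t\), both \(\int Y^{2t}G_\theta\) and \(\int Y_*^{2t}G_{\theta_*}\) are \(\sqsubseteq4^t\sum_{r=1}^tK^{2t-r}W^r\).
\end{lemma}

\begin{proof}
Write \(x=\mu+Cg\), where \(C=[I\ \ E]\) and \(g\) is standard Gaussian. Then \(Y=g^\top Ag-\tr A+b^\top g\) with \(A=C^\top\Delta C\) and \(b=C^\top(\kappa I+\Delta)u\). For \(Y_*\) under \(G_{\theta_*}\), the same holds with \(C=\Sigma_*^{1/2}\) and \(b=C^\top(\kappa I-\Delta)u\). In both cases \(CC^\top\sqsubseteq\kappa I\) and \(\pm\Delta\sqsubseteq\kappa I\). The rules give
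\[
\pm A\sqsubseteq\kappa^2I,\qquad\|A\|_F^2\sqsubseteq\kappa^2\|\Delta\|_F^2,\qquad|b|^2\sqsubseteq4\kappa^3|u|^2 .
\]
The cumulant of order \(m\ge2\) is
\[
c_m=2^{m-1}(m-1)!\tr A^m+2^{m-3}m!\,b^\top A^{m-2}b,
\]
so \(\pm c_m\sqsubseteq m!\,(2\kappa^2)^{m-1}W\). The moment of order \(2t\) equals
\[
\sum_{r=1}^t\frac{(2t)!}{r!}\sum_{\substack{m_1+\dots+m_r=2t\\m_i\ge2}}\ \prod_{i=1}^r\frac{c_{m_i}}{m_i!}.
\]
The inner sum has at most \(4^t\) terms, each \(\sqsubseteq(2\kappa^2)^{2t-r}W^r\). Finally \((2t)!/r!\le(2t)^{2t-r}\).
\end{proof}

\subsection{The relaxation and its rounding}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
\emph{A good subsample.} Draw \(x_1,\dots,x_n\) from \(P\), where \(n=16\alpha^{-2}9^{2t}(d+1)^{4t}\), and put \(N=\alpha n/2\). Couple each \(x_j\) with a draw from \(G_{\theta_*}\) so that the two agree with probability at least \(\alpha\). By Chebyshev's inequality, they agree on a set \(S\) of \(N\) indices except with probability \(\alpha/4\).

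The vector \(\phi\) of orthonormal polynomials of degree at most \(2t\) for \(G_{\theta_*}\) has \(\E|\phi|^4\le9^{2t}(d+1)^{4t}\), by hypercontractivity. Its empirical Gram matrix on the Gaussian draws is therefore at most \(2I\), except with probability \(\alpha/4\). On these two events,
\begin{equation}\label{eq:good}
\frac1n\sum_{j\in S}p(x_j)^2\le2\int p^2G_{\theta_*}\qquad\text{whenever }\deg p\le2t .
\end{equation}
In particular \(|x_j-\mu_*|^2\le2n\kappa d\) for \(j\in S\). Join two samples if their distance is at most \(2\sqrt{2n\kappa d}\). Then \(S\) lies in one connected group. The algorithm treats separately each of the at most \(2/\alpha\) groups with at least \(N\) points, and skips a group if its program is infeasible. We consider the group that contains \(S\).

\emph{The program.} Introduce a selector \(v_j\) for each point of the group, with the relations \(v_j^2=v_j\) and \(\sum_jv_j=N\). Consider linear functionals \(\pE\) on polynomials of degree at most four in the selectors and at most \(C_0t\) in the parameter variables, for a large absolute \(C_0\). Require that \(\pE1=1\), that \(\pE\) vanish on multiples of the relations, and that it be nonnegative on squares. Require also
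\begin{equation}\label{eq:constraint}
\pE\Big[\frac1n\sum_jv_j\,p(x_j)^2\Big]\le2\,\pE\Big[\int p^2G_\theta\Big]
\end{equation}
for every \(p\) of degree at most \(2t\) in \(x\) whose coefficients are polynomials in the variables. Each condition is imposed within the degree bounds. These are semidefinite constraints of size \((2d)^{O(t)}\). Choose \(\pE\) to minimize \(\sum_j(\pE v_j)^2\).

By \eqref{eq:good}, evaluation at \(v=\mathbf 1_S\) and \(\theta=\theta_*\) is feasible. First-order optimality gives \(\sum_{j\in S}\pE v_j\ge\sum_j(\pE v_j)^2\ge N^2/n\). Put
\[
o=\frac1N\sum_{j\in S}v_j,\qquad X=W/K,\qquad m_r=\pE[oX^r].
\]
We have shown that \(m_0\ge\alpha/2\), and clearly \(m_0\le1\).

\emph{Distance bound.} A nonnegative binary form is a sum of squares, so
\[
W^{2t}\sqsubseteq4^t\big(Y(x_j)^{2t}+Y_*(x_j)^{2t}\big).
\]
The products \(v_iv_j\) and \(v_i(1-v_j)\) equal their own squares modulo the relations. Multiply the display by \(v_iv_j\), average over \(i,j\in S\) and apply \(\pE\). In the term with \(Y\), extend the sum to all \(j\) and use \eqref{eq:constraint} with \(p=v_iY^t\). In the term with \(Y_*\), drop \(v_j\) and use \eqref{eq:good} with \(p=Y_*^t\). This is allowed because the two sides of \eqref{eq:good} differ by a positive semidefinite form in the coefficients of \(p\). Lemma~\ref{lem:moments} now gives
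\[
m_t^2\le\pE[o^2X^{2t}]\le\frac{8\cdot16^t}\alpha\sum_{r=1}^tm_r .
\]

A univariate polynomial that is nonnegative on \([0,\infty)\) has the form \(\sigma_0(x)+x\sigma_1(x)\), where \(\sigma_0,\sigma_1\) are sums of squares and neither term has larger degree. Since \(X\) is a sum of squares, we get \(X^r\sqsubseteq1+X^t\) for \(r\le t\), and \(X\sqsubseteq c+c^{1-t}X^t\) for \(c>0\). The first inequality gives \(m_t^2\le a(1+m_t)\) with \(a=8t16^t/\alpha\). Hence \(m_t\le2a\le2^{11t}m_0\). The second, with \(c=2^{11}\), gives \(m_1\le2^{12}m_0\).

\emph{Rounding.} Draw \(j\) with probability \(\pE v_j/N\), and output \(\Pi(\pE[v_j\theta]/\pE v_j)\). By Cauchy--Schwarz, its squared distance from \(\theta_*\) is at most \(K\,\pE[v_jX]/\pE v_j\). The event \(j\in S\) has probability \(m_0\), and on it this bound has conditional mean at most \(2^{12}K\). By Markov's inequality, the squared distance is at most \(2^{13}K=2^{15}\kappa^2t\) with probability at least \(\alpha/4\).

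\emph{Precision and list size.} Translate a point of the group to the origin. All its points and \(\mu_*\) then have norm \(\poly(n,\kappa)\), so we may add a priori bounds on the values of \(\pE\) at monomials. Relax each constraint by \(2^{-B}\) and optimize to that accuracy by the ellipsoid method \cite{GLS88}, at cost polynomial in \(B\) and the size of the program. The argument above applies \(\pE\) to identities whose coefficients have total size \(2^{\poly(n,\log2\kappa)}\). A suitable \(B=\poly(n,\log2\kappa)\) therefore preserves its conclusion with squared distance \(2^{16}\kappa^2t\) and probability \(\alpha/8\).

Make \(\alpha^{-2}\) independent draws in each group, and add \((0,I)\) to the list. All draws fail with probability at most \(e^{-1/(8\alpha)}\le\alpha/2\). The list has at most \(2\alpha^{-3}+1\le\alpha^{-4}\) entries.
\end{proof}

\section{Agnostic learning with well-conditioned covariances}

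\begin{theorem}[agnostic learning without separation]\label{thm:main}
Let \(d,k\ge1\), \(\kappa\ge1\), \(0<\eps<1/2\) and \(L=\log(2k/\eps)\). There is an algorithm that draws \((2d)^{O(\kappa^3L/\eps^3)}\) samples from an arbitrary probability measure \(P\) on \(\R^d\) and returns a mixture \(H\) with parameters in \(\Theta\) such that, with probability at least \(9/10\),
\[
\TV(P,H)\le3\,\opt+\eps .
\]
It can be run in either of two ways.
\begin{enumerate}
\item[(a)] \(H\) has at most \(\lceil400k/\eps^2\rceil\) components, at cost \((2d)^{O(\kappa^3L/\eps^3)}\exp(O(\kappa^4L^2/\eps^2))\).
\item[(b)] \(H\) has at most \(k\) components, at cost \((2d)^{O(\kappa^3L/\eps^3)}\exp(O(k\kappa^4L^2/\eps^3))\).
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a \(k\)-mixture \(F_0=\sum_iw_iG_i\) with \(\TV(P,F_0)\le\opt+\eps/100\). Let \(t\) be the least integer with \(\alpha=2^{-t}\le\eps/(100k)\), and apply Theorem~\ref{thm:cover}. Except with probability \(k\alpha\le0.01\), every component with \(\ov(P,G_i)\ge\alpha\) is within \(R=2^8\kappa\sqrt t\) of an anchor. Here \(R^2=O(\kappa^2L)\) and \(\log M=O(L)\).

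Replace each remaining component by the Gaussian of the first anchor, and call the result \(F\). This \(k\)-mixture is covered at radius \(R\). Overlap is monotone and subadditive in each argument, so \(\ov(P,F)\ge\ov(P,F_0)-k\alpha\). Thus
\[
e:=\TV(P,F)\le\opt+\eps/50 .
\]
On fresh samples, Theorem~\ref{thm:density} at accuracy \(\eps/4\) gives a density \(q\) with \(\TV(q,F)\le e+\eps/4\). Theorem~\ref{thm:projection} at accuracy \(\eps/4\) then gives \(H\) with \(\TV(q,H)\le e+\eps/2\). The triangle inequality along \(P,F,q,H\) yields
\[
\TV(P,H)\le3e+3\eps/4\le3\,\opt+\eps .
\]
The three failure probabilities sum to at most \(0.03\). Finally \(J=O(\kappa^3L)\) and \(R^4=O(\kappa^4L^2)\). Multiplying the number of evaluations of \(q\) by the cost of one evaluation gives both bounds.
\end{proof}

\begin{remark}[structured covariances]
The same proof applies if \(\Theta\) is replaced by a nonempty closed convex subset whose projection has polynomial cost. One projects the anchors onto the subset and runs \textsc{Ascent} inside it. Then \(\opt\) and the output both refer to the smaller class. Diagonal covariances, and spherical covariances with variances in \([1,\kappa]\), are examples.
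\end{remark}

\section{Conclusion}

At fixed accuracy and condition number, a Gaussian mixture with \(O(k)\) components can be fitted to an arbitrary distribution, with error \(3\,\opt+\eps\), in quasi-polynomial time. The components of the best mixture never have to be identified. It is enough to find, at each greedy step, a Gaussian that does nearly as well as the best of them, and restarted gradient ascent does so from an anchor at distance \(O(\sqrt{\log k})\).

Three questions remain. The first is whether exactly \(k\) components can be obtained in quasi-polynomial time. The second is whether the exponent can be polylogarithmic in \(1/\eps\) when \(\opt=0\), a case that Theorem~\ref{thm:barrier} does not cover. The third is whether the factor three can be lowered for this class.

\end{document}
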